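\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\let\labelindent\relax
\usepackage{enumitem}
\newtheorem{ass}{Assumption}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newcommand{\um}{u_{\mathrm{max}}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}
\title{Bang-Ride Control and Hidden Convexity: Global Optimality for a Class of Fast-Charging Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimum-time battery charging is a nonconvex optimal control problem. We show that a broad class of such problems is convex when the unknown is the time at which each state of charge is reached. The class consists of cascades of first-order or diffusive subsystems driven by a non-negative current, under a monotonicity and a curvature condition that leave the dependence on the state of charge free. It contains equivalent-circuit models and, under a curvature condition on the electrode potentials, a single-particle PDE model, with voltage and temperature limits and temperature-independent electrical parameters. In this class every local minimizer is global. For smooth, strictly feasible, finite-dimensional problems in the class, every Pontryagin extremal is globally optimal, and a convex program with $O(\varepsilon^{-2})$ variables yields a feasible input within $\varepsilon$ of the minimum time. For these problems, a regular maximum-feasible-input trajectory that meets no pure state constraint is globally optimal if and only if the output of its costate system is non-negative. Finally, for linear time-invariant transport and a lumped Ohmic thermal model, we prove without the curvature condition that the maximum feasible input needs at most $5/4$ of the minimum time plus a quarter of the thermal time constant. The factor $5/4$ is sharp.
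\end{abstract}

\section{INTRODUCTION}
A charger should bring a battery to a target state of charge (SOC) quickly while respecting limits on current, voltage, temperature, and degradation. The usual rule is to apply the largest current that the limits allow. Constant-current-constant-voltage (CC-CV) charging is the simplest case, and the \emph{hybrid simulation} of \cite{berliner} implements the rule for detailed models. The resulting input is \emph{bang-ride}: some constraint is active at almost every time.

Shi et al.\ \cite{shi} studied this rule through Pontryagin's maximum principle (PMP) and related it to external positivity of the costate dynamics. Their conclusions concern necessary conditions, so an input that passes their tests remains a candidate. Numerical solutions have the same status, because open-circuit potentials, reaction kinetics, and SOC-dependent parameters all make the problem nonconvex in the current. Three questions remain:
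\begin{itemize}
\item \emph{Can the global optimum be found, also when it is not bang-ride?}
\item \emph{When do PMP and positivity of the costate output imply global optimality?}
\item \emph{How much time can the hybrid simulation lose?}
\end{itemize}

\textit{Related Work:}
Necessary conditions for bang-ride charging are derived in \cite{park,drummond,shi}. The closest global results are those of Taghavian et al.\ \cite{tag}, in discrete time. They prove optimality of bang-ride control for monotone problems whose constraints decrease with the state. For fully linear problems they give a necessary and sufficient test and show that a decreasing impulse response is sufficient. Mannattil and Mahadevan \cite{mm} establish optimality for linear diffusion with a bound on the boundary concentration. These results do not cover nonlinear constraints that increase with the state, such as voltage limits, or Joule heating. Temperature-limited control has also been studied for processors and transmitters \cite{bkp,ozel}, in models that are already convex in the time domain.

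Our method draws on several ideas from other fields. Averaging inverse distribution functions is McCann's displacement interpolation \cite{mccann}. Colaneri et al.\ \cite{colaneri} proved convexity and sufficiency of PMP for positive systems whose input acts on the diagonal of the state matrix; see also \cite{rantzer}. A battery is not of this type, but it acquires a similar structure when time and charge exchange roles. A change of independent variable also convexifies time-optimal path tracking \cite{verscheure}. Our sufficiency proof is a verification argument in the sense of Krotov \cite{krotov}.

\textit{Contribution:}
The main result, Theorem~\ref{thm:convex}, is an exact convex reformulation of minimum-time charging under Assumption~\ref{ass:main}. It involves no relaxation or linearization. It allows diffusion PDEs, input nonlinearities, pure state constraints, and arbitrary measurable pulses and rests. For finite-dimensional models with additional regularity, we obtain convex programs that approach the global optimum (Theorem~\ref{thm:stage}) and prove that PMP is sufficient (Theorem~\ref{thm:pmp}). When only mixed constraints are active, this turns the positivity condition of \cite{shi} into an exact test of global optimality (Corollary~\ref{cor:iff}). Theorem~\ref{thm:price} determines the worst-case factor lost by the hybrid simulation under a lumped temperature limit. To our knowledge, these results are new.

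\textit{Outline:}
Section~\ref{sec:pre} states the problem. Sections~\ref{sec:convex}--\ref{sec:price} answer the three questions in order, and Section~\ref{sec:app} treats battery models. The proofs are in the Appendix.

\textit{Notation:}
Inequalities, logarithms, and geometric means of vectors are componentwise. Subscripts $x$ and $u$ denote partial derivatives. We write $g[t]=g(q(t),x(t),u(t))$, and a star or a hat indicates the trajectory along which a function is evaluated. The zero function counts as log-convex.

\section{Preliminaries and Problem Formulation}\label{sec:pre}
\subsection{System Class}
Fix a target charge $Q>0$. An \emph{input} is a measurable function $u:[0,T]\to[0,\um]$ whose charge $q(t)=\int_0^t u$ first reaches $Q$ at time $T$. The finite-dimensional model is
\begin{equation}\label{eq:ode}
\dot x=-A(q)x+u\,g(q,x,u),\qquad x(0)\geqslant0,
\end{equation}
where $A=\mathrm{diag}(a_1,\dots,a_n)$ with continuous $a_j\geqslant0$. The gain $g_j\geqslant 0$ is continuous and depends on $x$ only through $x_1,\dots,x_{j-1}$. A diffusion mode has a constant gain. For a temperature, the gain is proportional to the heat released per unit charge.

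To include PDEs, we also consider
\begin{equation}\label{eq:vol}
x_j(t)=\phi_j(\sigma_j(t))+\int_0^t\! k_j\big(\sigma_j(t)-\sigma_j(t')\big)g_j[t']u(t')\,dt',
\end{equation}
with $\sigma_j(t)=\int_0^ta_j(q(t'))\,dt'$. Here $k_j$ and $\phi_j$ are non-negative, non-increasing, continuous, and log-convex on $[0,\infty)$. If $a_j>0$ on $[0,Q]$, then $k_j$ may have an integrable singularity at zero. Model \eqref{eq:ode} is the case $k_j(\sigma)=e^{-\sigma}$, $\phi_j(\sigma)=x_j(0)e^{-\sigma}$. By the cascade structure, each input gives a unique continuous state trajectory.

\subsection{Optimal Control Problem}
We study
\begin{equation}\label{eq:oc}
\min_{u}\ T\quad\text{s.t.}\quad s(q,x,u)\leqslant0,\quad h(q,x)\leqslant0\quad\text{a.e.},
\end{equation}
and denote the infimum by $T_{\min}$. The mixed constraints $s$ include $u-\um\leqslant0$. We collect all constraints in the continuous function $c=(s,h)$. Let $\mathcal X=\prod_j[0,\bar x_j]$ be a box that contains the state trajectories of all inputs.

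\begin{ass}[Monotonicity and curvature]\label{ass:main}
For each $q\in[0,Q]$, the following hold on $\mathcal X\times[0,\um]$.
\begin{enumerate}[label=(\alph*)]
\item Every $g_j$ and $c_i$ is non-decreasing in $(x,u)$.
\item As functions of $(\log x,1/u)$, for $x>0$ and $u>0$, every $g_j$ is log-convex and every $c_i$ is convex.
\end{enumerate}
\end{ass}

Only continuity is required in $q$. For example, the gains may be polynomials in $(x,u)$ with non-negative $q$-dependent coefficients, and the constraints may be $q$-dependent upper bounds on such polynomials.

\begin{defn}
Problem \eqref{eq:oc} is \emph{strictly feasible} if some input, of duration $T_0$, satisfies $c_i[t]\leqslant-\delta_0<0$ for all $i$ and a.e.\ $t$.
\end{defn}

\subsection{Hybrid Simulation}
The hybrid simulation applies $\um$ whenever possible and otherwise holds a constraint at its limit. We consider runs that reach the target with positive current, and use only the following property.

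\begin{defn}
A feasible input $\hat u$ is \emph{greedy} if, for a.e.\ $t$, we have $\hat u(t)>0$ and $\hat c_i[t]=0$ for some $i$.
\end{defn}

\section{Convexity in the Arrival Times}\label{sec:convex}
\subsection{Arrival Times}
The \emph{arrival time} at charge $p\in[0,Q]$ is
\[
\tau(p)=\min\{t: q(t)\geqslant p\}.
\]
A rest is a jump of $\tau$. Let $\mathcal T$ be the convex set of left-continuous functions $\tau:[0,Q]\to[0,\infty)$ with $\tau(0)=0$ for which $\tau(p)-p/\um$ is non-decreasing. Define the state on arrival and the largest constraint value by
\[
X(p)=x(\tau(p)),\qquad F(\tau)=\esssup_{t\in[0,T]}\max_i c_i[t].
\]

\begin{lem}\label{lem:arrival}
The map $u\mapsto\tau$ is a bijection from inputs, up to null sets, onto $\mathcal T$. It satisfies $T=\tau(Q)$ and $u(\tau(p))=1/\tau'(p)$ for a.e.\ $p$. With $\Sigma_j(p)=\int_{[0,p)}a_j\,d\tau$,
\begin{align}
X_j(p)=\phi_j(\Sigma_j(p))+\int_0^p &k_j\big(\Sigma_j(p)-\Sigma_j(r)\big)\nonumber\\
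&\times g_j\big(r,X(r),1/\tau'(r)\big)\,dr.\label{eq:X}
\end{align}
Under Assumption~\ref{ass:main}a, with $F_0=\max_ic_i(0,x(0),0)$,
\begin{equation}\label{eq:F}
F(\tau)=\max\Big\{F_0,\ \esssup_{p}\max_i c_i\big(p,X(p),1/\tau'(p)\big)\Big\}.
\end{equation}
\end{lem}

\subsection{Main Result}
\begin{thm}\label{thm:convex}
Consider model \eqref{eq:vol} under Assumption~\ref{ass:main}. For $\tau,\tilde\tau\in\mathcal T$ and $\kappa\in(0,1)$, the input with arrival times $\tau^{(\kappa)}=(1-\kappa)\tau+\kappa\tilde\tau$ satisfies
\begin{equation}\label{eq:geo}
X^{(\kappa)}(p)\leqslant X(p)^{1-\kappa}\tilde X(p)^{\kappa},\qquad p\in[0,Q].
\end{equation}
The function $F$ is convex, and \eqref{eq:oc} is the convex problem
\begin{equation}\label{eq:cvx}
\min_{\tau\in\mathcal T}\ \tau(Q)\quad\text{s.t.}\quad F(\tau)\leqslant0 .
\end{equation}
If inputs are extended by zero to $[0,\infty)$, every local minimizer of \eqref{eq:oc} in the $L^2$ norm is a global minimizer.
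\end{thm}

Averaging two safe current profiles at equal \emph{times} can give an unsafe profile. The theorem says that averaging their clocks at equal \emph{charge} always gives a safe one.

Quantities that are scheduled as functions of the SOC can be optimized together with the current. They may tighten some constraints and relax others.

\begin{coro}\label{cor:schedule}
Let $g$ and $c$ also depend continuously on $v(q)$, where $v$ ranges over a convex set of continuous functions $[0,Q]\to\mathbb R^d$. Suppose that Assumption~\ref{ass:main} holds, with part (b) holding jointly in $(\log x,1/u,v)$. Then $F$ is jointly convex in $(\tau,v)$. No monotonicity in $v$ is needed.
\end{coro}

\begin{exam}
In \cite[Sec.~II]{shi}, the hybrid simulation fails to maximize $x_1(t_f)$ for
\[
\dot x_1=-x_1+u,\quad \dot x_2=u,\quad (x_1+x_2)u\leqslant4,
\]
with $u\in[0,1]$ and $x_1(0)=x_2(0)=1/2$. Put $\zeta=e^{-t}$, and take $\bar u=u/\zeta\leqslant e^{t_f}$ as the input, with charge $q$. Then $x_1=\zeta(q+1/2)$, $\dot\zeta=-\zeta$, and $\dot x_2=\zeta\bar u$. The constraints become
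\[
\zeta\bar u\leqslant1,\qquad \big(\zeta(q+1/2)+x_2\big)\zeta\bar u\leqslant4 .
\]
Assumption~\ref{ass:main} holds for the states $(\zeta,x_2)$. Whether a given value of $x_1(t_f)$ is attainable is therefore a convex feasibility problem. \hfill$\triangle$
\end{exam}

\subsection{Computing the Global Optimum}
An \emph{$N$-stage input} delivers the charge $Q/N$ in each of $N$ stages. Stage $k$ is a rest of length $r_k\geqslant0$, followed by a constant current of duration $d_k\geqslant Q/(N\um)$. The arrival times are linear in $(r,d)$.

\begin{thm}\label{thm:stage}
Consider model \eqref{eq:ode} under Assumption~\ref{ass:main}, and let \eqref{eq:oc} be strictly feasible. Suppose that $L$ bounds all $a_j$, $\bar x_j$, and $g_j$, and that all $a_j$, $g_j$, and $c_i$ are $L$-Lipschitz in the maximum norm. The restriction of \eqref{eq:oc} to $N$-stage inputs is a convex program in $(r,d)\in\mathbb R^{2N}$. For $N\geqslant N_0$, its value $T_N$ satisfies
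\[
T_{\min}\leqslant T_N\leqslant T_{\min}+CN^{-1/2}.
\]
The constants $C$ and $N_0$ depend only on $L$, $Q$, $\um$, $T_0$, and $\delta_0$.
\end{thm}

The constraint function of this program is evaluated by one forward simulation. Its feasible points satisfy the original continuous-time constraints, and the model order affects the required $N$ only through the listed constants. Setting $r=0$ shows that multistage constant-current design on fixed SOC windows is also convex in the stage durations.

\section{Sufficiency of the Maximum Principle and External Positivity}\label{sec:pmp}
\subsection{Extremals}
This section concerns model \eqref{eq:ode}.

\begin{ass}[Regularity]\label{ass:reg}
Problem \eqref{eq:oc} is strictly feasible. The derivatives of $g$ and $c$ in $(x,u)$ exist and are continuous in $(q,x,u)$. For each $j$, either $x_j(0)>0$, or $g_j\geqslant b_ju$ for some constant $b_j>0$.
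\end{ass}

Let $H=\lambda_0+\lambda_qu+\lambda^\top(-Ax+ug)$. In its direct adjoining form \cite{hartl}, PMP involves a number $\lambda_0\geqslant0$, an integrable function $\mu\geqslant0$, and finite measures $\nu\geqslant0$, not all zero, such that
\begin{gather}
\mu^\top s^\star=0\ \text{a.e.},\qquad \operatorname{supp}\nu_l\subseteq\{t:h_l^\star[t]=0\},\label{eq:cs}\\
\begin{aligned}
\lambda(t)={}&\int_t^{T^\star}\!\big[(-A+u^\star g_x^\star)^\top\lambda+(s_x^\star)^\top\mu\big]dt'\\
&+\int_{(t,T^\star]}(h_x^\star)^\top d\nu .
\end{aligned}\label{eq:costate}
\end{gather}
Free terminal time and stationarity give $H^\star=0$ and $u^\star(H_u^\star+\mu^\top s_u^\star)=0$. Eliminating $\lambda_q$ yields
\begin{equation}\label{eq:psi}
\psi:=\lambda_0-\lambda^\top\big(Ax^\star+(u^\star)^2g_u^\star\big)=u^\star\mu^\top s_u^\star\quad\text{a.e.}
\end{equation}
Thus $\psi=-u^\star H_u^\star$ is the input times the switching function, signed as in \cite{shi}.

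\begin{defn}
A feasible input $u^\star$ of duration $T^\star$ is an \emph{extremal} if \eqref{eq:cs}--\eqref{eq:psi} hold for some such $(\lambda_0,\mu,\nu)\neq0$.
\end{defn}

\begin{thm}\label{thm:pmp}
For model \eqref{eq:ode} under Assumptions~\ref{ass:main} and~\ref{ass:reg}, every extremal has $\lambda_0>0$ and is a global minimizer of \eqref{eq:oc}.
\end{thm}

The extremal may contain rests, interior arcs, simultaneously active constraints, and costate jumps. No controllability or switching regularity is assumed.

\subsection{An Exact Test for the Hybrid Simulation}
Call a greedy input $\hat u$ of duration $\hat T$ \emph{regular} if it is bounded away from zero, no pure state constraint is active on $[0,\hat T]$, and exactly one constraint $s_{i(t)}$ is active for a.e.\ $t$. Let
\[
\pi(t)=\big(\partial \hat s_{i(t)}/\partial u\big)^{-1}\big(\partial \hat s_{i(t)}/\partial x\big)^\top
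\]
be the relative sensitivity of \cite{shi}. Consider the time-varying system
\begin{equation}\label{eq:test}
\begin{aligned}
\dot\lambda&=(A-\hat u\hat g_x)^\top\lambda-\pi\psi/\hat u,\qquad\lambda(\hat T)=0,\\
\psi&=1-\lambda^\top(A\hat x+\hat u^2\hat g_u).
\end{aligned}
\end{equation}

\begin{coro}\label{cor:iff}
In the setting of Theorem~\ref{thm:pmp}, let $\partial s_i/\partial u>0$ for all $i$. A regular greedy input is globally optimal if and only if the output of \eqref{eq:test} satisfies $\psi(t)\geqslant0$ for a.e.\ $t$.
\end{coro}

One backward integration therefore decides global optimality. This is a nonlinear counterpart of the linear programming test in \cite[Thm.~2]{tag}. When the test fails, the proof constructs a faster feasible input by lowering the current where $\psi<0$.

\section{Worst-Case Loss of the Hybrid Simulation}\label{sec:price}
Under a temperature limit, a greedy input can waste thermal headroom on a short burst of high current. We now bound this loss a priori. Assumption~\ref{ass:main} is replaced by the following one, which has no curvature condition.

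\begin{ass}[Time-invariant transport, lumped heating]\label{ass:thermal}
The state is $(y,\theta)$, where
\begin{align*}
y_j(t)&=\phi_j(t)+\int_0^tk_j(t-t')u(t')\,dt',\\
\dot\theta&=-a\theta+u\,g(q,y,u),\qquad 0\leqslant\theta(0)\leqslant\bar\theta,
\end{align*}
with constants $a,\bar\theta>0$, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item The functions $k_j,\phi_j\geqslant0$ are non-increasing, $k_j$ is locally integrable, and $\phi_j$ is continuous.
\item The function $g\geqslant0$ is continuous and non-decreasing in $y$. For some $m\geqslant1$, $g/u^{m-1}$ is non-decreasing in $u>0$.
\item One constraint is $\theta\leqslant\bar\theta$. Every other constraint is a continuous function of $(q,y,u)$, non-decreasing in $(y,u)$. It is strictly increasing either in $u$ or in some $y_j$ whose kernel is strictly decreasing.
\end{enumerate}
\end{ass}

Define $\gamma_1=1$ and $\gamma_m=(m-1)^{m-1}/m^m$ for $m>1$, so that $\gamma_m=\sup_{\rho\geqslant1}(\rho-1)/\rho^m$.

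\begin{thm}\label{thm:price}
Under Assumption~\ref{ass:thermal}, let $\hat u$ be a greedy input of duration $\hat T$.
\begin{enumerate}[label=(\alph*)]
\item The loss $\hat T-T_{\min}$ is at most the time that $\hat u$ spends at the temperature limit. If this time is zero, $\hat u$ is globally optimal.
\item In all cases,
\begin{equation}\label{eq:price}
\hat T\leqslant(1+\gamma_m)T_{\min}+\frac{\gamma_m}{a}\Big(1-\frac{\theta(0)}{\bar\theta}\Big).
\end{equation}
\item For no $m\geqslant1$ can the factor $1+\gamma_m$ be lowered, even if the last term is replaced by any fixed multiple of $1/a$.
\end{enumerate}
\end{thm}

Ohmic heating has $m=2$ and the factor $5/4$. If the heat per unit charge is only known to be non-decreasing, then $m=1$ and the factor is $2$. Part (a) carries the decreasing-kernel results of \cite{tag,mm} over to nonlinear constraints.

\section{Application Example: Fast Battery Charging}\label{sec:app}
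\subsection{Models}
Both models below use the overpotential
\[
\eta=R_0(q)u+\eta_++\eta_-,\qquad \eta_\pm=b\,\arsinh\big(u/i_\pm(q)\big),
\]
with $b\geqslant0$ and positive continuous $R_0$ and $i_\pm$. In particular, the exchange currents are evaluated at the bulk SOC. The variable $\theta\geqslant0$ is the temperature rise above the coolant, and $C_{\mathrm{th}}$ is the heat capacity.

\emph{Equivalent-circuit model (ECM).} With positive continuous $a_j,b_j$, non-negative initial values, and any continuous open-circuit voltage $U$,
\begin{gather*}
\dot y_j=-a_j(q)y_j+b_j(q)u,\qquad V=U(q)+\textstyle\sum_jy_j+\eta,\\
\dot\theta=-a\theta+u\,(V-U(q))/C_{\mathrm{th}}.
\end{gather*}
The constraints are upper bounds on $u$, $V$, and $\theta$.

\emph{Single-particle model (SPM).} Each electrode is a sphere of radius $R_\pm$ with a continuous diffusivity $D_\pm(q)>0$ and a uniform initial concentration. Let $y_\pm$ be the deviation of the surface concentration from the mean, scaled and signed so that the surface value is $q+y_\pm$. The eigenfunction expansion for a sphere \cite{carslaw} gives \eqref{eq:vol} with $\phi=0$, $g=1$, $a_\pm=D_\pm/R_\pm^2$, and
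\[
k(\sigma)=\frac23\sum_{l\geqslant1}e^{-\omega_l^2\sigma},
\]
where $\omega_l$ are the positive roots of $\tan\omega=\omega$. Since $\sum_l\omega_l^{-2}=1/10$, we have $y_\pm\leqslant\bar y_\pm:=\um R_\pm^2/(15\min D_\pm)$. The voltage and temperature satisfy
\begin{gather*}
V=U_+(q+y_+)+U_-(q+y_-)+\eta,\\
\dot\theta=-a\theta+u\eta/C_{\mathrm{th}} .
\end{gather*}
Here $U_+$ is the cathode potential and $U_-$ is minus the anode potential. Both are $C^2$ and non-decreasing. The constraints are upper bounds on $u$, $V$, $\theta$, and $q+y_\pm$, and the plating constraint $U_-(q+y_-)+\eta_-\leqslant0$.

\subsection{Analysis of the Fast-Charging Problem}
\begin{prop}\label{prop:battery}
The ECM satisfies Assumption~\ref{ass:main}. The SPM and its modal truncations satisfy it if
\begin{equation}\label{eq:curv}
U_\pm'(q+y)+y\,U_\pm''(q+y)\geqslant0
\end{equation}
for all $q\in[0,Q]$ and $y\in[0,\bar y_\pm]$.
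\end{prop}

Condition \eqref{eq:curv} allows nonconvex potentials. It holds if the slope of the potential decays no faster than exponentially on the scale $\bar y_\pm$, the largest gap between surface and bulk. It can fail at sharp staging transitions under high current.

Hence the ECM problem, and the SPM problem under \eqref{eq:curv}, are convex with the temperature limit included. If they are strictly feasible, Theorem~\ref{thm:pmp} applies to the ECM and to the truncated SPM. For the SPM with constant diffusivities, Theorem~\ref{thm:price} applies without \eqref{eq:curv}. It gives the factor $2$ in general and $5/4$ for linearized kinetics. Without the temperature limit, it shows that a greedy input, such as CC-CV, is globally time-optimal for the PDE.

Corollary~\ref{cor:schedule} covers one case of the mixed monotonicity left open in \cite{shi}. Suppose that a thermal system with unrestricted heating and maximum cooling power $P>0$ imposes a $C^1$ absolute temperature schedule $\Theta(q)$ on the SPM. Let $R_0$ and $1/i_\pm$ carry Arrhenius factors $e^{E/\Theta}$ with $E\geqslant0$, while $b$ and $D_\pm$ do not depend on $\Theta$. Warming now relaxes the voltage and plating constraints and tightens the temperature constraint. The cooling limit $u(\eta-C_{\mathrm{th}}\Theta')\leqslant P$ can be written as
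\[
\max\{\eta-C_{\mathrm{th}}\Theta'-P/u,\,-1\}\leqslant0 .
\]
With $w=1/u$, each term of $\eta$ is a convex increasing function of the convex expression $E/\Theta-\log w$. Under \eqref{eq:curv}, the corollary with $v=(\Theta,\Theta')$ thus shows that the joint design of current and temperature is convex.

\section{CONCLUSIONS}
Under monotonicity and a curvature condition, minimum-time charging is convex in the arrival times. For regular finite-dimensional problems in this class, PMP is sufficient and the global optimum can be approached by convex programming. In the lumped Ohmic setting, the hybrid simulation is within the sharp factor $5/4$ of the optimum, up to an additive constant.

The results do not cover discharge pulses, diffusivities that depend on the local concentration, nonlinear porous-electrode models, or the feedback of an uncontrolled temperature on the electrical parameters. It remains open which of these effects admit a convex description.

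\section*{Appendix}
\setcounter{subsection}{0}
\subsection{Proof of Lemma~\ref{lem:arrival}}
The arrival times of an input belong to $\mathcal T$. Conversely, for $\tau\in\mathcal T$, the function $q(t)=\max\{p:\tau(p)\leqslant t\}$ is non-decreasing and $\um$-Lipschitz. In both directions,
\[
\tau(p)\leqslant t\iff p\leqslant q(t),
\]
which gives the bijection. The equivalence also shows that $\tau$ maps Lebesgue measure to $u\,dt$, that is,
\begin{equation}\label{eq:push}
\int_0^{\tau(p)}f(t)u(t)\,dt=\int_0^pf(\tau(r))\,dr
\end{equation}
for Borel $f\geqslant0$. Likewise, $q$ maps Lebesgue measure to $d\tau$, so $\sigma_j(\tau(p))=\Sigma_j(p)$.

By \eqref{eq:push}, a property that holds for a.e.\ $t$ holds at $\tau(p)$ for a.e.\ $p$. Differentiating $q(\tau(p))=p$ gives $u(\tau(p))\tau'(p)=1$ a.e., and \eqref{eq:X} follows.

Let $F_1$ be the essential supremum in \eqref{eq:F}. By \eqref{eq:push}, it equals the essential supremum of $\max_ic_i[t]$ over $\{u>0\}$. Continuity at $t=0$ and monotonicity in $u$ give $F\geqslant F_0$. It remains to bound the constraints where $u=0$. Let $p=q(t)$. No charge flows between $\tau(p)$ and $t$, so $x(t)\leqslant X(p)$ and
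\[
c_i(p,x(t),0)\leqslant c_i(p,X(p),0).
\]
For $p=0$, the right side is at most $F_0$. It is at most $F_1$ for a.e.\ $p$, and hence for all $p>0$, because $X$ is left-continuous. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:convex} and Corollary~\ref{cor:schedule}}
Both $\tau'$ and $\Sigma_j$ are linear in $\tau$. We prove \eqref{eq:geo} by induction on the component $j$. Let $G_j(r)=g_j(r,X(r),1/\tau'(r))$, and define $\tilde G_j$ and $G_j^{(\kappa)}$ likewise. Since $g_j$ involves only earlier components, the induction hypothesis and Assumption~\ref{ass:main} give, for a.e.\ $r$,
\[
G_j^{(\kappa)}\leqslant g_j\Big(r,X^{1-\kappa}\tilde X^\kappa,\frac1{(1-\kappa)\tau'+\kappa\tilde\tau'}\Big)\leqslant G_j^{1-\kappa}\tilde G_j^{\kappa}.
\]
States with zero components are covered by continuity.

The functions $k_j$ and $\phi_j$ are log-convex. Thus the first term and the integrand of \eqref{eq:X} for $\tau^{(\kappa)}$ are each bounded by the weighted geometric mean of their values for $\tau$ and $\tilde\tau$. H\"older's inequality, for Lebesgue measure together with one unit atom, gives \eqref{eq:geo} for component $j$.

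By \eqref{eq:geo} and Assumption~\ref{ass:main}, for a.e.\ $p$,
\begin{multline*}
c_i\big(p,X^{(\kappa)},1/(\tau^{(\kappa)})'\big)\\
\leqslant(1-\kappa)c_i(p,X,1/\tau')+\kappa c_i(p,\tilde X,1/\tilde\tau').
\end{multline*}
Formula \eqref{eq:F} now shows that $F$ is convex.

As $\kappa\downarrow0$, $\tau^{(\kappa)}\to\tau$ uniformly. Hence $q^{(\kappa)}\to q$ uniformly and $u^{(\kappa)}\to u$ weakly in $L^2$. By \eqref{eq:push} and dominated convergence,
\[
\|u^{(\kappa)}\|_2^2=\int_0^Q\frac{dp}{(1-\kappa)\tau'+\kappa\tilde\tau'}\to\|u\|_2^2,
\]
so the convergence is strong. If $u$ and $\tilde u$ are feasible and $\tilde u$ is faster, then every $u^{(\kappa)}$ is feasible and faster than $u$. Thus $u$ is not a local minimizer.

For the corollary, Lemma~\ref{lem:arrival} applies to each fixed $v$. Insert $(1-\kappa)v+\kappa\tilde v$ as the extra argument in the inequalities for $g_j$ and $c_i$ above. They remain valid by joint convexity, and $F_0$ is convex in $v$. \hfill$\blacksquare$

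\subsection{Proof of Theorem~\ref{thm:stage}}
Convexity follows from Theorem~\ref{thm:convex}. Let $\Delta=Q/N$ satisfy $\sqrt\Delta\leqslant\min\{1,\um\}$ and $L\Delta\leqslant1/2$. We claim that every $\tau\in\mathcal T$ with $\tau(Q)\leqslant T_0$ has an $N$-stage approximation $\tilde\tau$ with
\begin{equation}\label{eq:approx}
\tilde\tau(Q)=\tau(Q),\qquad F(\tilde\tau)\leqslant F(\tau)+C\sqrt\Delta .
\end{equation}

Put $p_k=k\Delta$, $D_k=\tau(p_k)-\tau(p_{k-1})$, $d_k=\min\{D_k,\sqrt\Delta\}$, and $r_k=D_k-d_k$. Then $\tilde\tau(p_k)=\tau(p_k)$ for all $k$. Define
\[
E_k=\max_j\big(\tilde X_j(p_k)-X_j(p_k)\big)^+ .
\]
We have $-L^2\leqslant\dot x_j\leqslant Lu$. Hence, for $p$ in the cell $(p_{k-1},p_k]$,
\begin{align*}
X(p)&\geqslant X(p_k)-L\Delta,\\
\tilde X(p)&\leqslant X(p_k)+E_k+L^2\sqrt\Delta .
\end{align*}

Let $f$ be any $g_j$ or $c_i$, and let $\bar f_k$ be the mean of $f(p,X,1/\tau')$ over the cell. As a function of $1/u$, $f$ is convex and non-increasing. The mean of $\tau'$ over the cell is at most $D_k/\Delta$. Jensen's inequality therefore gives
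\[
\bar f_k\geqslant f\big(p_k,X(p_k),\Delta/D_k\big)-C\Delta .
\]
The new current is $\Delta/d_k\leqslant\Delta/D_k+\sqrt\Delta$. Throughout the cell we thus have
\begin{equation}\label{eq:cell}
f\big(p,\tilde X(p),\Delta/d_k\big)\leqslant\bar f_k+LE_k+C\sqrt\Delta .
\end{equation}

Let $B$ and $\tilde B$ be the time integrals of $a_j$ over stage $k$ along the two trajectories. Then $B\leqslant LD_k$ and $|B-\tilde B|\leqslant L\Delta D_k$. Variation of constants and \eqref{eq:cell}, with $f=g_j$, give
\begin{align*}
X_j(p_k)&\geqslant e^{-B}\big(X_j(p_{k-1})+\Delta\bar f_k\big),\\
\tilde X_j(p_k)&\leqslant e^{-\tilde B}\tilde X_j(p_{k-1})+\Delta\big(\bar f_k+LE_k+C\sqrt\Delta\big).
\end{align*}
Consequently,
\[
(1-L\Delta)E_k\leqslant E_{k-1}+2L^2\Delta D_k+C\Delta^{3/2}.
\]
Since $E_0=0$ and $\sum_kD_k\leqslant T_0$, iteration yields $E_k\leqslant C\sqrt\Delta$. Now \eqref{eq:cell} with $f=c_i$ and \eqref{eq:F} prove \eqref{eq:approx}.

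Apply \eqref{eq:approx} to a feasible input of duration at most $\min\{T_0,T_{\min}+\sqrt\Delta\}$ and to the strictly feasible input. Average the two approximations, giving the second the weight $\kappa=C\sqrt\Delta/\delta_0$, which is below one for large $N$. The result is an $N$-stage input with $F\leqslant C\sqrt\Delta-\kappa\delta_0=0$. Its duration is at most $T_{\min}+\sqrt\Delta+\kappa T_0$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:pmp}}
Let $u$ be an input of duration $T$ with $c_i[t]\leqslant-\delta$ for all $i$ and a.e.\ $t$, where $\delta\geqslant0$. Write $|\cdot|$ for the sum of the components of a non-negative vector. We prove
\begin{equation}\label{eq:goal}
\lambda_0(T-T^\star)\geqslant\delta\Big(\int_0^{T^\star}|\mu|\,dt+|\nu([0,T^\star])|\Big).
\end{equation}
The strictly feasible input then excludes $\lambda_0=0$, and the case $\delta=0$ gives optimality.

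\emph{Step 1: Signs.} The matrix $-A+u^\star g_x^\star$ has non-negative off-diagonal entries, and the forcing in \eqref{eq:costate} is non-negative. Hence $\lambda\geqslant0$. By \eqref{eq:psi},
\[
\lambda_0-\lambda^\top Ax^\star\geqslant\psi\geqslant0\quad\text{a.e.}
\]
The left side is right-continuous and equals $\lambda_0$ at $T^\star$, so it is non-negative everywhere. Redefine $u^\star$ as zero on a Borel null set outside which all the a.e.\ conditions hold. Then $\psi(t)\geqslant0$ for \emph{every} $t$.

While $q^\star=0$, we have $x^\star\leqslant x(0)$ and $u^\star=0$ a.e. Since $F_0\leqslant-\delta_0$, both $\mu$ and $\nu$ vanish on this initial interval.

\emph{Step 2: A common parameter.} For $0\leqslant r\leqslant R:=T+T^\star$, let $\alpha(r)$ be the least
\[
t\in[\max\{0,r-T^\star\},\min\{r,T\}]
\]
with $q(t)\geqslant q^\star(r-t)$, and put $\beta(r)=r-\alpha(r)$. The difference $q(t)-q^\star(r-t)$ is continuous and non-decreasing in $t$. It is non-positive at the left endpoint and non-negative at the right one. Hence $q(\alpha)=q^\star(\beta)=:\bar q$.

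The function $\alpha$ is non-decreasing because $q^\star$ is. Also, $\beta(r)$ is the largest admissible $t'$ with $q(r-t')\geqslant q^\star(t')$, so it is non-decreasing because $q$ is. As $\alpha+\beta=r$, both are Lipschitz.

From now on, unstarred quantities are evaluated at $\alpha(r)$. Starred quantities, $\lambda$, $\mu$, and $\psi$ are evaluated at $\beta(r)$. Primes denote $d/dr$. The chain rule holds a.e., because a monotone Lipschitz map has zero derivative a.e.\ on the preimage of a null set. Put
\[
v=\bar q\,'=u\alpha'=u^\star\beta',\qquad \ell=\alpha'-\beta' .
\]
Where $v>0$, both inputs are positive and $\ell=v(1/u-1/u^\star)$.

\emph{Step 3: The states.} Define
\[
e_j=\log(x_j/x_j^\star),\qquad z_j=x_j^\star e_j .
\]
If $x_j(0)>0$, both states stay positive. If $x_j(0)=0$, then $g_j\geqslant b_ju$ and the Cauchy--Schwarz inequality place both $x_j$ and $x_j^\star$ between $C^{-1}\bar q^{\,2}$ and $C\bar q$. In that case set $z_j=0$ on $\{\bar q=0\}=[0,r_0]$, and note that $z_j=O(\bar q\,|\log\bar q|)$ as $r\downarrow r_0$. Thus $z$ is continuous, $z(0)=0$, and $z$ is locally Lipschitz on $[0,r_0]$ and on $(r_0,R]$.

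With $\Gamma_j=g_j/x_j$, the dynamics give
\[
z_j'=-a_jz_j\beta'-a_jx_j^\star\ell+v\big[x_j^\star(\Gamma_j-\Gamma_j^\star)+g_j^\star e_j\big],
\]
where the last term is absent if $v=0$. The function $\Gamma_j$ is log-convex, hence convex, in $(\log x,1/u)$. Where $v>0$, its tangent inequality bounds the bracket from below by
\[
(g_j^\star)_xz-(u^\star)^2(g_j^\star)_u\,(1/u-1/u^\star).
\]
It follows that
\begin{equation}\label{eq:z}
z'\geqslant(-A+u^\star g_x^\star)z\,\beta'-\big(Ax^\star+(u^\star)^2g_u^\star\big)\ell .
\end{equation}
Where $v=0$, we have $u^\star\beta'=0$ and $(u^\star)^2g_u^\star\ell=(u^\star)^2g_u^\star\alpha'\geqslant0$. So \eqref{eq:z} holds for a.e.\ $r$.

\emph{Step 4: The constraints.} We claim that, for a.e.\ $r$,
\begin{equation}\label{eq:s}
\mu^\top s_x^\star z\,\beta'\leqslant\psi\ell-\delta|\mu|\beta' .
\end{equation}
If $v>0$, convexity gives, for each active $s_i$,
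\[
-\delta\geqslant(s_i^\star)_xz-(u^\star)^2(s_i^\star)_u\,(1/u-1/u^\star).
\]
Multiplying by $\mu_i\beta'$, summing, and using \eqref{eq:psi} yields \eqref{eq:s}.

If $v=0<\beta'$, then $u^\star=0$ and $\psi=0$. By Step~1 we may assume $\bar q>0$. The function $s_i(\bar q,\cdot,0)$ is convex in $\log x$, being a limit of such functions. Also $s_i(\bar q,x,0)\leqslant-\delta$ at every time, by monotonicity and continuity. Thus $(s_i^\star)_xz\leqslant-\delta$ for each active $s_i$, which gives \eqref{eq:s}.

If $\beta'=0$, then \eqref{eq:s} reads $\psi\alpha'\geqslant0$, which holds by Step~1.

In the same way, convexity of $h_l$ gives
\begin{equation}\label{eq:h}
(h_l^\star)_xz\leqslant-\delta\quad\text{whenever }\beta(r)\in\operatorname{supp}\nu_l .
\end{equation}

\emph{Step 5: Integration.} Let $\bar\nu$ be the image of $\nu$ under $t\mapsto\min\beta^{-1}(t)$. The function $\Lambda=\lambda\circ\beta$ is right-continuous and of bounded variation. By \eqref{eq:costate},
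\[
d\Lambda=-\big[(-A+u^\star g_x^\star)^\top\Lambda+(s_x^\star)^\top\mu\big]\beta'dr-(h_x^\star)^\top d\bar\nu .
\]
Using $\Lambda\geqslant0$, the definition of $\psi$, and \eqref{eq:z}--\eqref{eq:h}, we obtain
\begin{align*}
d(\Lambda^\top z)&\geqslant(\psi-\lambda_0)\ell\,dr-\mu^\top s_x^\star z\,\beta'dr-(h_x^\star z)^\top d\bar\nu\\
&\geqslant-\lambda_0\ell\,dr+\delta\big(|\mu|\beta'dr+d|\bar\nu|\big).
\end{align*}
Integrate over $(0,r_0]$ and over $(r,R]$, and let $r\downarrow r_0$. Since $z(0)=0$, $\Lambda(R)=0$, and $\int_0^R\ell\,dr=T-T^\star$, this proves \eqref{eq:goal}. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:iff}}
Suppose that $\psi\geqslant0$. Take $\lambda_0=1$, $\nu=0$, and $\mu_{i(t)}=\psi/(\hat u\,\partial\hat s_{i(t)}/\partial u)$, with all other entries of $\mu$ zero. Then $\hat u$ is an extremal, and Theorem~\ref{thm:pmp} applies.

Otherwise, $E=\{p:\psi(\hat\tau(p))<0\}$ has positive measure. Let $1/W(p,x)$ be the largest $u$ with $s(p,x,u)\leqslant0$. Both $\hat u$ and the derivatives $\partial s_i/\partial u$ are bounded away from zero. Hence $W$ is bounded, continuous, and Lipschitz in $x$ near the trajectory, and $\hat\tau'=W(p,\hat X)$ a.e. Where exactly one constraint is active, the implicit function theorem gives $W_x=\pi^\top/\hat u^2$.

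For small $\varepsilon>0$, define $\tau(p)=\int_0^pw$ through
\begin{align*}
X'&=-A(p)Xw+g(p,X,1/w),\qquad X(0)=x(0),\\
w&=W(p,X)+\varepsilon\mathbf 1_E(p).
\end{align*}
This input satisfies the mixed constraints by construction. It also satisfies the pure state constraints, because $X-\hat X=O(\varepsilon)$ uniformly. By Gronwall's inequality and dominated convergence, the derivatives $\xi$ of $X$ and $\omega$ of $w$ at $\varepsilon=0$ exist and satisfy
\begin{align*}
\xi'&=(-A/\hat u+\hat g_x)\xi-(A\hat X+\hat u^2\hat g_u)\omega,\\
\omega&=W_x\xi+\mathbf 1_E .
\end{align*}
With $\lambda$ evaluated at $\hat\tau(p)$, \eqref{eq:test} gives $(\lambda^\top\xi)'=\psi\mathbf 1_E-\omega$. Both boundary terms vanish, so
\[
\frac{dT}{d\varepsilon}\Big|_{\varepsilon=0}=\int_0^Q\omega\,dp=\int_E\psi\,dp<0 .
\]
Thus $\hat u$ is not optimal. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:price}}
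\emph{Parts (a) and (b).} Let $u$ be any feasible input. Define the lag $J=\hat\tau-\tau$ and its running supremum $M(p)=\sup_{r\leqslant p}J(r)\geqslant0$. The increments of $M$ are bounded by those of $\hat\tau$. Since $\hat u>0$ a.e., \eqref{eq:push} gives $\int_0^Q\hat\tau'=\hat T$. Hence $\hat\tau$ and $M$ are absolutely continuous, and
\begin{equation}\label{eq:lag}
\hat T-T\leqslant\int_0^QM'(p)\,dp .
\end{equation}

Evaluate each trajectory at its own arrival time. For a.e.\ $p$ with $M'(p)>0$, we have $J(p)=M(p)>0$. The function $M-J$ has a minimum there, so
\[
M'(p)=J'(p)=1/\hat u-1/u ,
\]
and $\rho:=u/\hat u>1$. Moreover, $\hat\tau(p)>\tau(p)$ and
\[
\hat\tau(p)-\hat\tau(r)\geqslant\tau(p)-\tau(r),\qquad 0\leqslant r\leqslant p .
\]
This inequality is strict for small $r$, since then $J(r)\leqslant\hat\tau(r)<J(p)$. Writing $y$ in the form \eqref{eq:X}, we obtain $\hat y\leqslant y$, strictly in each component whose kernel is strictly decreasing.

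By Assumption~\ref{ass:thermal}c and the feasibility of $u$, all constraints other than the temperature limit are therefore inactive for $\hat u$ at $p$. Hence $\hat\theta=\bar\theta$. Since $M'\leqslant\hat\tau'$, \eqref{eq:lag} proves (a).

On $\{\hat\theta=\bar\theta\}$ the derivative of $\hat\theta$ vanishes a.e., so $\hat u\,g(p,\hat y,\hat u)=a\bar\theta$. Assumption~\ref{ass:thermal}b gives $u\,g(p,y,u)\geqslant\rho^ma\bar\theta$. Therefore
\[
M'(p)=\frac{\rho-1}{u}\leqslant\frac{\gamma_m\rho^m}{u}\leqslant\frac{\gamma_m}{a\bar\theta}\,g(p,y,u).
\]
The heat balance of the feasible input $u$ reads
\begin{equation}\label{eq:heat}
\int_0^Q\!g\,dp=\theta(T)-\theta(0)+a\!\int_0^T\!\theta\,dt\leqslant\bar\theta-\theta(0)+a\bar\theta T .
\end{equation}
Substituting in \eqref{eq:lag} and taking the infimum over $u$ proves (b).

\emph{Part (c).} Let $m>1$, $a=\bar\theta=1$, and $g=u^{m-1}$, with no states $y$. Put $\rho=m/(m-1)$, and fix $0<f<\rho^{-m}$ and $\um>\rho$. Choose $\varepsilon\in(0,1)$ such that
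\[
\bar P:=(1-f)\varepsilon^m+f\rho^m<1 .
\]
Consider $N$ periods of length $\delta$. In each, apply $u=\varepsilon$ for the time $(1-f)\delta$ and then $u=\rho$ for the time $f\delta$. A period that starts with $\theta\leqslant1$ ends with $\theta\leqslant1-(1-\bar P)\delta+O(\delta^2)$. The temperature stays at most one in the first phase and increases in the second. For small $\delta$, this input thus respects the temperature limit. It has duration $T=N\delta$, and we let $Q$ be its total charge.

Call the charge intervals traversed in the two phases slow and fast. Impose $u\leqslant\Phi(q)$, where $\Phi$ is continuous and piecewise linear with values in $[\varepsilon,\um]$. Let $\Phi=\um$ on the fast intervals, and $\Phi=\varepsilon$ on a fraction $1-\varepsilon$ of each slow interval. The periodic input is feasible, so $T_{\min}\leqslant T$.

The greedy input is $\Phi(q)$ when $\theta<1$ and $\min\{\Phi(q),1\}$ when $\theta=1$. It spends at least $(1-\varepsilon)(1-f)T$ in the slow intervals. The fast intervals contain the charge $\rho fT$, and there $\hat u\in\{1,\um\}$. By \eqref{eq:heat}, the charge delivered at $\um$ is at most $(\hat T+1)\um^{1-m}$. Hence
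\[
\hat T\geqslant\big[(1-\varepsilon)(1-f)+\rho f\big]T-(\hat T+1)\um^{1-m}.
\]
Let $N\to\infty$, and then $\um\to\infty$, $\varepsilon\to0$, and $f\to\rho^{-m}$. The resulting lower bound on $\hat T/T$ tends to $1+(\rho-1)\rho^{-m}=1+\gamma_m$. Since $T\to\infty$ in the first limit, no additive constant can compensate for a smaller factor.

These examples also satisfy Assumption~\ref{ass:thermal} with exponent one, and $\gamma_m\to1$ as $m\downarrow1$. This settles $m=1$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:battery}}
All gains and constraints are non-decreasing in the states and the input. Sums of log-convex functions are log-convex by H\"older's inequality. This applies in particular to the diffusion kernel.

Let $w=1/u$ and $f(w)=\arsinh(1/w)$. Then
\[
f'=-\frac1{w\sqrt{1+w^2}},\qquad f''=\frac{1+2w^2}{w^2(1+w^2)^{3/2}},
\]
and $f=\int_0^1(w^2+r^2)^{-1/2}dr\geqslant(1+w^2)^{-1/2}$. Hence $ff''\geqslant(f')^2$, so $f$ is log-convex. The functions $1/w$ and $y_j=e^{\log y_j}$ are also log-convex in $(\log y,w)$. Therefore so are $\eta_\pm$, $\eta$, and $\eta+\sum_jy_j$.

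This verifies Assumption~\ref{ass:main}b for all gains and for every term of the constraints except $U_\pm(q+y_\pm)$. The second derivative of that term with respect to $\log y_\pm$ is $y_\pm(U_\pm'+y_\pm U_\pm'')$, which is non-negative by \eqref{eq:curv}.

In a modal truncation, $y_\pm$ is a positive linear combination of modes. Take for $\mathcal X$ the box given by the steady-state bounds on these modes, on which $y_\pm\leqslant\bar y_\pm$. Then $\log y_\pm$ is convex in the logarithms of the modes, and $U_\pm(q+y_\pm)$ is a non-decreasing convex function of $\log y_\pm$. The composition is convex. \hfill$\blacksquare$

\end{document}
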